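# Doubly Stochastic Softmax: A Lyapunov Function for Neural Collapse with Tight Finite-Time Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Garrod, Keating and Thrampoulidis showed that a KL divergence decreases along cross-entropy (CE) gradient flow in the unconstrained features model, and concluded that the flow converges to neural collapse. Their theorem needs $2^m$ classes, Hadamard singular vectors, exactly balanced layers and no within-class variation, and it gives no bound on the training time. We show that the property responsible is that the class-averaged softmax matrix is doubly stochastic. From it we construct an explicit Lyapunov function that equals their KL divergence on Hadamard initializations and needs none of these four assumptions. It applies to their bias-free model under any symmetry that is transitive on the classes. With a fitted bias it needs no symmetry, and for one sample per class and width at least $2K-2$, where $K$ is the number of classes, it covers almost every initialization. We also bound the time to collapse uniformly over initializations and prove matching lower bounds. In the worst case this time is doubly exponential in the initial divergence, with sharp inner exponent $K-1$ for Hadamard initialization and $\binom{K-1}{2}$ with a fitted bias.

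## 1 Introduction

### 1.1 Motivation

Late in the training of a classifier, the features of each class concentrate at a point, and these points and the classifier weights form a regular simplex. This is neural collapse (NC) [1]. The unconstrained features model (UFM) [2, 3] is the simplest model in which one can ask why unregularized training produces it.

Margin maximization gives part of the answer. Once the loss is below $\log 2$, the limiting directions of gradient flow are KKT points of a max-margin problem whose global solutions are NC [4, 5]. Other KKT points exist, and this theory does not say how long a trajectory can stay near them.

Garrod, Keating and Thrampoulidis [6] obtained a statement about the whole trajectory. Under Hadamard initialization the singular vectors are frozen, and the KL divergence from the uniform distribution to the normalized singular values decreases at all times. This divergence is infinite at rank-deficient configurations, so it separates NC from its low-rank competitors. The same authors later showed that monotonicity fails in deeper models [7].

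Two questions remain for the two-layer model. *Is there such a Lyapunov function when the softmax is not diagonalized? Does its initial value control the time to collapse?* The second question also bears on convergence itself. The state space is not compact and the flow slows down exponentially, so strict decrease alone does not force the divergence to zero.

### 1.2 Contributions

We answer both questions whenever the class-averaged softmax matrix is doubly stochastic.

**A Lyapunov function without diagonalization.** We define a divergence $\mathcal D$ from the eigenvalues of a $d\times d$ alignment matrix and prove that it decreases throughout training (Theorem 1). The number of classes is arbitrary, singular vectors may move, the layers may be unbalanced, and features may vary within classes.

**Finite-time convergence.** A second monotone quantity gives a bound on $\mathcal D(t)$ with explicit constants (Theorem 2). Theorems 1 and 2 contain [6, Theorem 3] as a special case.

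**The time to collapse.** We bound the logarithm of the time to reach $\mathcal D\le\varepsilon$ by a sum of four terms, and show that each is necessary (Theorems 3 and 4). Both bounds are new even for Hadamard initialization.

**Generic initializations.** With a fitted bias, the results hold on an explicit open set that contains generic small initializations of wide models (Proposition 1). The fitted-bias flow is the limit of the bias-free flow when the features share a large offset (Proposition 2).

For the bias-free flow without symmetry, we prove only this last, finite-horizon statement.

## 2 Background

There are $K\ge2$ classes with $n$ samples each. Put $N=Kn$ and $p=K-1$, and let $d\ge p$ be the feature dimension. Sample $i$ has label $y_i$. We write
$$Y=I_K\otimes1_n^\top,\qquad S=I_K-\tfrac1K11^\top,\qquad S_N=I_N-\tfrac1N11^\top .$$
Matrix norms and inner products are Frobenius unless marked otherwise, and $u_+=\max(u,0)$. The positive constants $C,c,\eta$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K$ and $n$.

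**Unconstrained Features Models.** For a classifier $W\in\mathbb R^{K\times d}$ with rows $w_k$, features $H\in\mathbb R^{d\times N}$ with columns $h_i$, and a bias $b\in\mathbb R^K$, let $P$ be the columnwise softmax of $WH+b1^\top$. The loss is $\mathcal L=-\sum_i\log P_{y_ii}$, and gradient flow in $(W,H)$ is
$$\dot W=GH^\top,\qquad \dot H=W^\top G,\qquad G=Y-P. \tag{1}$$
Solutions exist for all time because $G$ is bounded.

**Definition 1 (Convergence to NC).** A trajectory converges to NC if
$$\|W\|\to\infty,\qquad \frac{p\,WW^\top}{\|W\|^2}\to S,\qquad \frac{\|H-n^{-1/2}W^\top Y\|}{\|W\|}\to0 .$$

These limits give within-class collapse, and simplex geometry for both the class means and the classifier.

**Hadamard Initialization.** In [6], $b=0$ and $K=2^m$. Features of the same class coincide, and $W$ and $H$ have aligned Sylvester–Hadamard singular vectors and equal singular values. Let $\hat a$ be the vector of the $p$ nontrivial logit singular values, assumed positive and normalized to sum to one. Theorem 3 of [6] states that $D_{\rm KL}(\frac1p1\,\|\,\hat a)$ decreases and that $\hat a\to\frac1p1$.

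## 3 Doubly Stochastic Dynamics

### 3.1 Balancing the Softmax

The columns of $G$ always sum to zero. We need the same for its rows:
$$G1_N=0. \tag{2}$$
Equivalently, the $K\times K$ matrix $\bar P=PY^\top/n$ is doubly stochastic.

**Definition 2 (The two settings).**

- **(S) Symmetric initialization.** Here $b=0$. A group permutes the samples and the classes compatibly with the labels, is transitive on the classes, and preserves the initial Gram matrix of the vectors $\{w_k\}\cup\{h_i\}$.
- **(F) Fitted bias.** The initialization is arbitrary, and at each time $b$ minimizes $\mathcal L$ given $(W,H)$.

In (F), the loss is coercive in $b\in1^\perp$ with positive definite Hessian, so the minimizer in $1^\perp$ is unique and smooth. Its first-order condition is (2), and (1) is the gradient flow of $\min_b\mathcal L$.

In either setting, $(WW^\top,WH,H^\top H)$ obeys a closed equation that commutes with relabeling, so symmetries of the Gram matrix persist. In (S) the row sums of $P$ therefore remain equal, which gives (2). Thus (S) is a special case of (F) in which the fitted bias is zero.

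Hadamard initialization is the instance of (S) in which the group acts by bitwise XOR. For an example with any $K$, take an orthogonal matrix $O$ with $O^K=I$. Choose the weight vector and the $n$ features of one class freely, and obtain the other classes by applying powers of $O$.

### 3.2 Reduced CE Dynamics

By (2), the means $1^\top W$ and $H1$ are constant. Let $\bar H=HY^\top/n$ be the matrix of class means, and set
$$U=n^{-1/4}SW,\qquad V=n^{1/4}S\bar H^\top,\qquad F=n^{-1/4}(H-\bar HY)^\top,$$
$$\bar G=I-\bar P,\qquad \Gamma=n^{-1/2}(P-\bar PY).$$
Then $G=\bar GY-\sqrt n\,\Gamma$, $\bar G=S\bar GS$, $\Gamma=S\Gamma$, $\Gamma Y^\top=0$ and $YF=0$. From now on we absorb a factor $\sqrt n$ into the time variable. Eq. (1) becomes
$$\dot U=\bar GV-\Gamma F,\qquad \dot V=\bar G^\top U,\qquad \dot F=-\Gamma^\top U. \tag{3}$$
The layer imbalance $\Lambda=U^\top U-V^\top V-F^\top F$ is conserved. We also use
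$$X=\frac{U+V}2,\qquad \Delta=\frac{U-V}2,\qquad \nu=\|F\|^2,\qquad \omega=\nu+n\nu^2,$$
$$\rho=\frac{\|X\|^2+\|\Delta\|^2+\nu/2}{p},\qquad z=\frac{\operatorname{tr}UV^\top}{p}=\frac{\|X\|^2-\|\Delta\|^2}{p}.$$
Here $\rho$ is a multiple of the squared norm of the centered parameters, and $\omega$ measures within-class variation.

### 3.3 The Alignment Divergence

Define the symmetric $d\times d$ alignment matrix
$$M=X^\top X-\Delta^\top\Delta-\tfrac12F^\top F-\tfrac n4\nu^2I_d,$$
with eigenvalues $m_1\ge\dots\ge m_d$. Without within-class variation it equals $\frac12(U^\top V+V^\top U)$. Since $M\preceq X^\top X$, at most $p$ eigenvalues are positive, and $\sum_{j\le p}m_j\le p\rho$.

**Definition 3 (Alignment divergence).** A state is *admissible* if $m_p>0$. For such a state, put
$$g=(m_1\cdots m_p)^{1/p},\qquad \mathcal D=\log\frac\rho g=\sum_{j=1}^p\frac1p\log\frac{1/p}{m_j/(p\rho)}.$$

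By the AM–GM inequality, $\mathcal D\ge0$, with equality exactly when $\Delta=0$, $F=0$ and $XX^\top=\rho S$. This is exact NC of the centered parameters. Such states lie on rays that are complete orbits of (3), so a trajectory with $\mathcal D>0$ does not reach them in finite time.

Under Hadamard initialization, $\Delta=0$, $F=0$, and the numbers $m_j/(p\rho)$ are the entries of $\hat a$. Hence $\mathcal D$ is then exactly the KL divergence of [6].

## 4 Convergence and the Time to Collapse

### 4.1 A Lyapunov Function

**Theorem 1.** *In setting (S) or (F), a trajectory that starts at an admissible state remains admissible. Along it, $\dot{\mathcal D}\le0$, with strict inequality whenever $\mathcal D>0$.*

The proof is in Section 6.1. Double stochasticity makes the symmetric part of $\bar G$ a graph Laplacian, which forces $M$ to increase in the positive semidefinite order. The growth rate of $\log g$ is then bounded below using only the trace of this Laplacian, so its eigenvectors are never needed.

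Admissibility cannot be dropped. The rank-two KKT ray for $K=4$ exhibited in [5] belongs to setting (S), has $m_3=0$, and does not converge to NC.

### 4.2 An Explicit Finite-Time Bound

Write $\rho_0,g_0,\omega_0,\mathcal D_0$ for initial values. Define
$$q=K-1\ \text{ in (S)},\qquad q=\max\Big\{1,\tbinom{K-1}2\Big\}\ \text{ in (F)},$$
$$\lambda=\log(2Np)+\omega_0,\qquad R=\max\{\rho_0,\,2(q+1)\lambda\}\,e^{1+q\mathcal D_0},\qquad t_0=np\big(1+(\log g_0^{-1})_+\big).$$
Thus $R\asymp(1+\rho_0+\omega_0)e^{q\mathcal D_0}$. The factor $t_0$ accounts for the escape from a small initialization.

**Theorem 2.** *Under the hypotheses of Theorem 1, for every $t>t_0$,*
$$1-e^{-\mathcal D(t)}\le\Big(\frac{2R}{\log(t/t_0)}\Big)^{1/(q+1)} .$$
*The trajectory converges to NC.*

The proof is in Section 6.2. It does not assume that the initial loss is small or that the data start out separated.

### 4.3 Matching Upper and Lower Bounds

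Let $t_\varepsilon$ be the first time at which $\mathcal D\le\varepsilon$. By Theorem 1, this accuracy is kept at all later times.

**Theorem 3.** *Under the hypotheses of Theorem 1, if $\tau=\log(t/t_0)\ge CR$, then*
$$\mathcal D(t)\le\frac{C\omega_0}{\tau}+\frac{C\|\Lambda\|^2}{\tau^2}+e^{-c\tau}.$$
*Consequently, for $0<\varepsilon\le1$,*
$$t_\varepsilon\le t_0\exp\Big(C\Big[R+\frac{\omega_0}\varepsilon+\frac{\|\Lambda\|}{\sqrt\varepsilon}+\log\frac1\varepsilon\Big]\Big).$$

None of the four terms can be improved in general by more than a constant factor.

**Theorem 4.** *There are constants $\eta,c,C$ with the following properties.*

1. *Consider (F) with $K\ge3$, or (S) with even $K\ge4$. For any prescribed $\rho_0\ge1$ and $\mathcal D_0\ge C$, there is an initialization with $\Lambda=0$ and $\omega_0=0$ such that*
$$\log t_\eta\ge c\,\rho_0\,e^{q\mathcal D_0}.$$
*It also satisfies $\log t_\varepsilon\ge c\log(1/\varepsilon)$ for all sufficiently small $\varepsilon$. In (S) with $K=2^m$, it is a Hadamard initialization.*
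2. *Every admissible trajectory with $\Lambda\ne0$ satisfies $\log t_\varepsilon\ge c\|\Lambda\|/\sqrt\varepsilon$ for all sufficiently small $\varepsilon$.*
3. *If $n\ge2$ and $d\ge K$, then for every $\omega_0>0$ some admissible initialization in (S) satisfies $\log t_\varepsilon\ge c\,\omega_0/\varepsilon$ for all sufficiently small $\varepsilon$.*

The proofs are in Appendices A.1 and A.2.

**Consequences for Hadamard initialization.** The long plateaus described in [6] now have a sharp worst-case length. At a fixed initial norm $\rho_0\ge1$ and for $K\ge4$, the longest time to reach accuracy $\eta$ satisfies
$$\log\log t_\eta=(K-1)\,D_{\rm KL}(0)+O(1)\qquad\text{as }D_{\rm KL}(0)\to\infty .$$
After the plateau, the KL divergence decays polynomially in $t$. If the two layers start with different singular values, then $\Lambda\neq0$, and $\mathcal D$ decays only at the order $1/\log^2t$.

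## 5 Initializations without Symmetry

Admissibility is an open condition. It is also generic in the following sense.

**Proposition 1.**

1. *If $d\ge2K-2$, then $(W,\bar HY)$ is admissible for almost every $(W,\bar H)$. For $n=1$, this is almost every initialization.*
2. *If $d\ge N+K-2$, then for almost every $(W,H)$, the state $(\sigma W,\sigma H)$ is admissible for all small $\sigma>0$. Its divergence stays bounded as $\sigma\to0$.*

In setting (F), all these initializations therefore converge to NC, monotonically in $\mathcal D$. The next result locates setting (F) inside the bias-free model.

**Proposition 2.** *Fix a horizon $t_*$ and an admissible $(W,H)$ with $\mathcal D_0>0$ and fitted bias $b^0\in1^\perp$. Append the coordinate $\alpha$ to every feature and the coordinate $b^0_k/\alpha$ to $w_k$, and run the bias-free flow in dimension $d+1$. As $\alpha\to\infty$, the first $d$ coordinates converge in $C^1([0,t_*])$ to the fitted-bias trajectory. In particular, for large $\alpha$, their divergence $\mathcal D$ is strictly decreasing on $[0,t_*]$.*

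Both proofs are in Appendix A.3.

## 6 Proofs

We prove the Lyapunov property and the explicit bound here.

### 6.1 Proof of Theorem 1

Let $x_{ki}=\log(P_{y_ii}/P_{ki})$. The $Np$ entries with $k\ne y_i$ are the margins, and the other entries vanish. Define
$$\gamma=\min_{k\ne y_i}x_{ki},\qquad \ell=\frac1n\sum_{k\ne y_i}P_{ki}=\operatorname{tr}\bar G,\qquad \xi=\frac1{n\ell}\sum_{k\neq y_i}P_{ki}x_{ki},\qquad \kappa=\log(2Np),$$
where the minimum and sums run over pairs $(k,i)$. Logarithms of probability matrices are entrywise. The matrices $WH$, $\log P$ and $-x$ differ by terms of the form $u1^\top+1v^\top$. Hence the doubly centered logits are
$$Z:=SWHS_N=S(\log P)S_N=-SxS_N=UV^\top Y+\sqrt n\,UF^\top. \tag{4}$$
Let $P^0$ be the softmax of $zY$. Put $r=\log P-\log P^0$ and $E=Z-zSY=SrS_N$.

**Lemma 1.**

- *(a) The mean margin is $z$, so $\gamma\le z\le\rho$. Also, $\dot\rho=2\ell\xi/p$.*
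- *(b) $n\ell(z-\xi)=\langle P-P^0,E\rangle=\langle P-P^0,r\rangle\ge0$, with equality only if $E=0$.*
- *(c) $n\ell\ge\frac12e^{-\gamma_+}$ and $\xi\le\gamma_++\kappa$.*

**Proof.** The matrices $SY$ and $G$ have zero row and column sums. By (4),
$$npz=\langle SY,Z\rangle=-\langle SY,x\rangle=\frac1K\sum_{k,i}x_{ki},$$
which gives the mean. By (3) and (4),
$$p\dot\rho=2\langle\bar G,UV^\top\rangle-2\langle\Gamma,UF^\top\rangle=\tfrac2n\langle G,Z\rangle=-\tfrac2n\langle G,x\rangle=2\ell\xi .$$

For (b), $Y-P^0$ is a multiple of $SY$, and $\langle SY,E\rangle=0$. Therefore
$$\langle P-P^0,r\rangle=\langle P-P^0,E\rangle=-\langle G,E\rangle=n\ell(z-\xi).$$
Every summand on the left is nonnegative, and all vanish only if $r=0$.

For (c), a sample attaining $\gamma$ gives $n\ell\ge1-P_{y_ii}\ge1/(1+e^\gamma)\ge\frac12e^{-\gamma_+}$. The weights $P_{ki}/(n\ell)$ form a distribution on $Np$ points, so their entropy is at most $\log(Np)$. Since $x_{ki}\le-\log P_{ki}$, we get $\xi\le\log(Np)-\log(n\ell)\le\gamma_++\kappa$. $\square$

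Let $L=\frac12(\bar G+\bar G^\top)$. Because $\bar P$ is doubly stochastic,
$$u^\top Lu=\frac12\sum_{k,y}\bar P_{ky}(u_k-u_y)^2\ge0. \tag{5}$$

**Lemma 2.** *Along every trajectory, $\dot\nu\le0$ and $\dot M\succeq2X^\top LX$.*

**Proof.** Define
$$J_{ky}=\frac1n\sum_{i:\,y_i=y}(P_{ki}-\bar P_{ky})\log\frac{P_{ki}}{\bar P_{ky}}\ge0,\qquad J=\sum_{k,y}J_{ky}.$$
The columns of $\Gamma$ sum to zero, and so do its rows within each class. Thus (3) and (4) give
$$\dot\nu=-2\langle\Gamma,UF^\top\rangle=-2n^{-1/2}\langle\Gamma,\log P\rangle=-2J .$$

Fix a unit vector $e\in\mathbb R^d$, and put $u=\Delta e$ and $f=Fe$, so that $\|f\|^2\le\nu$. Use $X^\top X-\Delta^\top\Delta=\frac12(U^\top V+V^\top U)$ and (3) to obtain
$$\begin{aligned}e^\top\dot Me&=(Ue)^\top L(Ue)+(Ve)^\top L(Ve)+(Ue-Ve)^\top\Gamma f+n\nu J\\&=2(Xe)^\top L(Xe)+\big[\,2u^\top Lu+2u^\top\Gamma f+n\nu J\,\big].\end{aligned}$$
It remains to show that the bracket is nonnegative. For positive $a,a'$ we have $(a-a')\log(a/a')\ge(a-a')^2/\max(a,a')$. Since $P_{ki}\le n\bar P_{ky_i}$, this gives
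$$\sum_{i:\,y_i=y}\Gamma_{ki}^2\le n\bar P_{ky}J_{ky}.$$
Now $u^\top\Gamma f=\sum_{k,i}(u_k-u_{y_i})\Gamma_{ki}f_i$. Two applications of Cauchy–Schwarz and (5) yield
$$|u^\top\Gamma f|\le\sum_{k,y}|u_k-u_y|\sqrt{n\nu\bar P_{ky}J_{ky}}\le\sqrt{2u^\top Lu}\,\sqrt{n\nu J}\le u^\top Lu+\tfrac12n\nu J .\qquad\square$$

By Lemma 2, every eigenvalue of $M$ is nondecreasing, so admissibility persists. The top $p$ eigenvalues are positive and the others are not. This gap makes $\log g$ differentiable, with
$$p\,\frac{d}{dt}\log g=\operatorname{tr}\big(M_+^{-1}Q^\top\dot MQ\big),$$
where $M_+=\operatorname{diag}(m_1,\dots,m_p)$ and $Q\in\mathbb R^{d\times p}$ contains corresponding orthonormal eigenvectors.

Put $A=XQM_+^{-1/2}$. From $M\preceq X^\top X$ we get $A^\top A\succeq I_p$. The columns of $A$ lie in the $p$-dimensional space $1^\perp$, so $AA^\top\succeq S$. By Lemma 2 and $L\succeq0$,
$$p\,\frac d{dt}\log g\ge2\operatorname{tr}(LAA^\top)\ge2\operatorname{tr}(LS)=2\ell. \tag{6}$$
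Combining this with Lemma 1,
$$\dot{\mathcal D}\le-\frac{2\ell}{p\rho}\big[(\rho-z)+(z-\xi)\big]\le0. \tag{7}$$
If the bracket vanishes, then $\Delta=0$, $F=0$ and $E=0$. In that case $XX^\top=\rho S$ and $\mathcal D=0$. $\blacksquare$

### 6.2 Proof of Theorem 2

We first show that a nearly optimal margin forces $m_p$ to be large. This is the source of the exponent $q$.

**Lemma 3.** $m_p\ge(q+1)\gamma-q\rho-\omega$.

**Proof.** Let $B=xY^\top/n-\gamma(11^\top-I)$. This $K\times K$ matrix is entrywise nonnegative and has zero diagonal. By Lemma 1(a), its entries sum to $Kp(z-\gamma)$. By (4), $UV^\top=\gamma S-SBS$.

Let $v\perp1$ be a unit vector. For $k\ne y$,
$$v_kv_y\le\tfrac14(v_k+v_y)^2\le\tfrac14\|S(e_k+e_y)\|^2=\frac{K-2}{2K}.$$
Hence $v^\top Bv\le\binom{K-1}2(z-\gamma)$. In (S), transitivity makes every row and column sum of $B$ equal to $p(z-\gamma)$, so $\|B\|_{\rm op}\le p(z-\gamma)$. In both settings, therefore,
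$$\|X^\top v\|^2\ge v^\top UV^\top v\ge\gamma-q(z-\gamma).$$
Weyl's inequality gives $m_p\ge\gamma-q(z-\gamma)-\|\Delta\|^2-\omega$. Finally, $\|\Delta\|^2\le\frac p2(\rho-z)\le q(\rho-z)$. $\square$

The next lemma compares $\mathcal D$ with Euclidean measures of collapse.

**Lemma 4.** *If $\mathcal D\le1$, then $m_j\asymp\rho$ for $j\le p$, and*
$$\rho^2\mathcal D\asymp\|XX^\top-\rho S\|^2+\rho\|\Delta\|^2+\rho\omega\asymp\|E\|^2+\|\Lambda\|^2+\rho\omega .$$

**Proof.** The bounds $m_j\le p\rho$ and $\prod_{j\le p}m_j\ge(\rho/e)^p$ give $m_j\asymp\rho$. Let $s_1\ge\dots\ge s_p$ be the eigenvalues of $XX^\top$ on $1^\perp$. Then $\frac n4\nu^2\le s_j-m_j\le\|\Delta\|^2+\omega$, and
$$p\mathcal D=\sum_{j\le p}\Big(\frac{m_j}\rho-1-\log\frac{m_j}\rho\Big)+\frac1\rho\Big(\sum_{j\le p}(s_j-m_j)+\|\Delta\|^2+\frac\nu2\Big).$$
Hence $\rho^2\mathcal D\asymp\sum_j(m_j-\rho)^2+\rho(\|\Delta\|^2+\omega)$. In particular $\|\Delta\|^2+\omega\lesssim\rho$, so $(s_j-m_j)^2\lesssim\rho(\|\Delta\|^2+\omega)$. Replacing $m_j$ by $s_j$ proves the first equivalence.

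For the second, put $\bar E=UV^\top-zS$. Then
$$\|E\|^2=n\|\bar E\|^2+n\|UF^\top\|^2,\qquad \Lambda+F^\top F=2(X^\top\Delta+\Delta^\top X),$$
$$\bar E-(XX^\top-\rho S)=(\rho-z)S-\Delta\Delta^\top+\Delta X^\top-X\Delta^\top .$$
The last right-hand side has squared norm $\lesssim\rho\|\Delta\|^2+\rho\omega$. Also $\|UF^\top\|^2+\|F^\top F\|^2\lesssim\rho\omega$. It therefore suffices to prove $\rho\|\Delta\|^2\lesssim\|E\|^2+\|\Lambda\|^2+\rho\omega$. The displayed identities give
$$X(\Lambda+F^\top F)+(\bar E-\bar E^\top)X=2(XX^\top\Delta+\Delta X^\top X).$$
Taking the inner product with $\Delta$ yields $s_p\|\Delta\|^2\lesssim\sqrt\rho\,\|\Delta\|\,(\|\Lambda\|+\nu+\|\bar E\|)$. Since $s_p\gtrsim\rho$ and $\nu^2\lesssim\rho\omega$, the claim follows. $\square$

**Growth of the norm.** Let $\bar\rho(t)=\max_{[0,t]}\rho$. By (6) and Lemma 1(c), $\frac d{dt}\log g\ge e^{-\rho}/(np)$. Since $g\le\rho$, integration gives
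$$t\le np\,e^{\bar\rho}\log(\bar\rho/g_0)\le t_0e^{2\bar\rho},\qquad\text{so}\qquad\bar\rho(t)\ge\tfrac12\log(t/t_0). \tag{8}$$
As $g$ increases and $\mathcal D$ does not, we also have
$$\rho(t)\ge g(t)\ge e^{-\mathcal D_0}\bar\rho(t). \tag{9}$$
In particular, $\rho\to\infty$.

**A second monotone quantity.** Let a prime denote $\frac p{2\ell}\frac d{dt}$, so that $\rho'=\xi$ and $g'\ge g$. Lemma 3, together with $m_p\le g$ and $\omega\le\omega_0$, gives $\gamma_+\le(q\rho+g+\omega_0)/(q+1)$. By Lemma 1(c) and $q\ge1$,
$$(\rho-g)'\le\frac{q\rho+g}{q+1}+\lambda-g\le\frac q{q+1}\,(\rho-g+2\lambda).$$
Since $(\log g)'\ge1$, the quantity
$$\mathcal R=\frac{(\rho-g+2\lambda)^{q+1}}{g^q}$$
is nonincreasing.

Let $t_1$ be the first time at which $\rho\ge2(q+1)\lambda$. Then $\rho_1:=\rho(t_1)=\max\{\rho_0,2(q+1)\lambda\}$ and $g(t_1)\ge\rho_1e^{-\mathcal D_0}$. Therefore
$$\mathcal R(t_1)\le\rho_1\Big(1+\frac1{q+1}\Big)^{q+1}e^{q\mathcal D_0}\le R.$$
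For $t\ge t_1$ this gives $(\rho-g)^{q+1}\le R\rho^q$, that is,
$$(1-e^{-\mathcal D})^{q+1}\le R/\rho. \tag{10}$$
For $t<t_1$, (10) holds because $\rho\le R$. Since $\mathcal D$ is nonincreasing, we may replace $\rho$ by $\bar\rho$ in (10). Eq. (8) now gives the stated bound.

Finally, $\mathcal D\to0$ and Lemma 4 imply $XX^\top/\rho\to S$ and $(\|\Delta\|^2+\nu)/\rho\to0$. The means $1^\top W$ and $H1$ are constant while $\rho\to\infty$, so Definition 1 holds. $\blacksquare$

## 7 Related Work

**Neural Collapse.** The closest work is [6], from which we take the idea of comparing the arithmetic and geometric means of a spectrum. Its sequel [7] treats depth, also with Hadamard dynamics. For the regularized UFM, Zhu et al. [8] proved that the landscape is benign, and Wang et al. [9] obtained linear convergence from an error bound. Han, Papyan and Donoho [10] study squared-loss dynamics with the classifier and bias held at their optimum. Setting (F) applies that device to the bias alone, where it amounts to Sinkhorn scaling [11].

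**Implicit Bias.** Soudry et al. [12] proved convergence to the maximum margin for linear predictors. Lyu and Li [4] showed that a smoothed margin of a homogeneous network increases once the loss is small, and Ji et al. [5] applied this to the UFM. That quantity can converge to a suboptimal value, whereas $\mathcal D$ tends to zero from every admissible state. Thrampoulidis et al. [13] characterized the regularization path of the UFM, including imbalanced classes.

**Dynamics of Linear Networks.** Spectral initialization goes back to Saxe et al. [14], and conservation of the imbalance is standard [15]. The splitting $(U\pm V)/2$ is used for matrix factorization by Ye and Du [16]. Bounding expansion through an invariant cone or a monotone indefinite quadratic form is a classical method in hyperbolic dynamics [17], and Lemma 2 with Eq. (6) is an argument of that kind.

## 8 Conclusion

The monotone convergence found in [6] extends well beyond the Hadamard basis, because it follows from the row sums of the softmax. The resulting divergence also determines the worst-case length of the low-rank plateaus, while layer imbalance and within-class variation govern the final approach to NC.

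For the bias-free flow without symmetry, (5) can fail, and we do not know an explicit Lyapunov function of this kind for that case. We have also not determined the best exponent $q$ in setting (S) for odd $K$.

## Appendix A: Further Proofs

### A.1 Proof of Theorem 3

Near NC we need a sharper estimate of the dissipation in (7).

**Lemma 5.**

- *(a) If $\gamma\ge0$, then $z-\xi\gtrsim\min\{\|E\|,\|E\|^2\}$. If also $z-\gamma\le2\kappa$, then $z-\xi\asymp\|E\|^2$.*
- *(b) $\mathcal L\le Np\,e^{-z+2\|E\|}$. Moreover, $\gamma\ge z-2\|E\|-\kappa$ whenever the right-hand side is nonnegative.*

**Proof.** (a) The margins have mean $z$ and minimum $\gamma$, so each lies within $Np(z-\gamma)$ of $z$. By (4), $\|E\|\lesssim z-\gamma$. If $z-\gamma\ge2\kappa$, Lemma 1(c) gives $z-\xi\ge(z-\gamma)/2\gtrsim\|E\|$.

Suppose that $z-\gamma\le2\kappa$. The correct-class entries of $P$ and $P^0$ lie in $[1/K,1]$, and $r_{ki}=r_{y_ii}-(x_{ki}-z)$ for $k\neq y_i$. Hence $\|r\|\lesssim1$. Let $\beta$ be the common incorrect-class entry of $P^0$, which is its smallest entry. Then $\ell\asymp\beta$, and Lemma 1(b) gives
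$$z-\xi=\frac1{n\ell}\sum_{k,i}P^0_{ki}(e^{r_{ki}}-1)r_{ki}\gtrsim\|r\|^2\ge\|E\|^2 .$$
The columns of $P-P^0$ sum to zero, so $\|P-P^0\|\lesssim\beta\|r\|$. Lemma 1(b) then gives $z-\xi\lesssim\|r\|\|E\|\lesssim\sqrt{z-\xi}\,\|E\|$, which is the reverse inequality.

(b) In both settings $b$ is an optimal bias, so $\mathcal L$ is at most the loss of the centered logits $zSY+E$. Their margins are at least $z-2\|E\|$, which proves the first claim. If $z-2\|E\|\ge\kappa$, then $\mathcal L\le\frac12$, and $\log(1+e^{-\gamma})\le\mathcal L$ gives $e^{-\gamma}\le2\mathcal L$. This proves the second claim. $\square$

By Lemma 4, we can fix $\eta\le1$ so that $\mathcal D\le\eta$ implies $z-2\|E\|\ge\frac34\rho$. Lemma 5(b) then gives
$$\mathcal D\le\eta,\ \ \rho\ge4\kappa\quad\Longrightarrow\quad\frac\rho2\le\gamma\le\xi\le\rho,\qquad\mathcal L\le Np\,e^{-3\rho/4}. \tag{11}$$

Let $t_2$ be the first time at which $\rho=\rho_2:=C_1R$, where $C_1$ is a large constant. By (10), the hypotheses of (11) hold at $t_2$. They persist, since $\mathcal D$ is nonincreasing and $\dot\rho>0$ while they hold. For $t\ge t_2$ we thus have $\rho=\bar\rho$, and we may use $\rho$ as the independent variable. From (7),
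$$\frac{d\mathcal D}{d\rho}\le-\frac{z-\xi}{\rho^2}.$$

Put $\phi=\rho\sqrt{\mathcal D}$ and $\theta=C_2(\|\Lambda\|^2+\rho\omega_0)^{1/2}$. For a large constant $C_2$, Lemma 4 shows that $\phi>\theta$ implies $\|E\|\gtrsim\phi$. In that case Lemma 5(a) gives
$$\frac{d\phi}{d\rho}\le\frac\phi\rho-\frac{z-\xi}{2\phi}\le\frac\phi\rho-2c\min\{1,\phi\},$$
with $c$ independent of $C_1$. Now $\phi/\rho=\sqrt{\mathcal D}$ and $\phi/\rho\le\phi/\rho_2$. By (10), taking $C_1$ large ensures $\phi/\rho\le c\min\{1,\phi\}$. Therefore
$$\frac d{d\rho}(\phi+\log\phi)\le-c\qquad\text{whenever }\phi>\theta .$$

Since $\theta$ is nondecreasing, the inequality $\phi\le\theta$ persists once it holds. Until then, $\log\phi\le2\rho_2-c(\rho-\rho_2)$, because $\phi(\rho_2)\le\rho_2$. For $\rho\ge CR$ we conclude that $\phi\le\max\{\theta,e^{-c\rho/2}\}$, and hence
$$\mathcal D\le\frac{C\omega_0}\rho+\frac{C\|\Lambda\|^2}{\rho^2}+e^{-c\rho}. \tag{12}$$
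By (8), the condition $\tau\ge2CR$ implies $t\ge t_2$ and $\rho(t)\ge\tau/2$. Substitution into (12) proves the first claim. Making each term at most $\varepsilon/3$ proves the second. $\blacksquare$

### A.2 Proof of Theorem 4

**From norm to time.** We have $\|G\|\le2n\ell\le2\mathcal L$. By (2), the gradient involves only the centered parameters, so $-\dot{\mathcal L}\lesssim\rho\mathcal L^2$. Also $\mathcal L(0)\ge\frac12e^{-\rho_0}$ by Lemma 1(c). Integrating and using (9),
$$\frac1{\mathcal L(t)}\le2e^{\rho_0}+Ce^{\mathcal D_0}\rho(t)\,t .$$
Comparison with (11) gives
$$\mathcal D(t)\le\eta,\ \ \rho(t)\ge C(1+\rho_0+\mathcal D_0)\quad\Longrightarrow\quad\log t\ge\rho(t)/2. \tag{13}$$
It therefore suffices to bound $\rho(t_\varepsilon)$ from below.

**Part 1.** Choose a unit vector $v\perp1$ and a permutation group as follows.

- In (F), take $v\propto S(e_1+e_2)$ and the group preserving $\{1,2\}$.
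- In (S), take $v=K^{-1/2}(1,\dots,1,-1,\dots,-1)$ and the transitive group preserving the partition into two halves.

In both cases $Kv_1v_2=q/p$. An invariant matrix $A=SAS$ acts as a scalar on each irreducible subspace of $1^\perp$. In the first case these subspaces are the line through $v$, the line through $e_1-e_2$, and their orthogonal complement. In the second they are the line through $v$ and its orthogonal complement. All such matrices are therefore symmetric and commute.

Start from centered parameters with $F=0$, $U=V$ and
$$UU^\top=a\big(S-(1-\sigma)vv^\top\big),\qquad0<\sigma<1.$$
In (S) with $K=2^m$, the vector $v$ is a normalized Sylvester–Hadamard column, so this is a Hadamard initialization. We have
$$\rho_0=a\,\frac{p-1+\sigma}p,\qquad e^{\mathcal D_0}=\frac{p-1+\sigma}{p}\,\sigma^{-1/p}.$$
Thus $a$ and $\sigma$ can be chosen to give the prescribed values, and $a\sigma^{-q/p}\ge\rho_0e^{q\mathcal D_0}$.

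The symmetry and the condition $F=0$ persist. Hence $\bar G$ is symmetric and $U=V$ at all times. The matrix $A=UU^\top$ commutes with $\bar G$ and satisfies $\dot A=2\bar GA$. Let $\operatorname{Log}A$ be its matrix logarithm on $1^\perp$, extended by zero. Then $\frac d{dt}\operatorname{Log}A=2\bar G$. Since $\bar G_{12}<0$,
$$-K(\operatorname{Log}A(t))_{12}\ge-K(\operatorname{Log}A(0))_{12}=\log\big(a\sigma^{-q/p}\big).$$
At time $t_\eta$, the nonzero eigenvalues of $A$ are $m_j\asymp\rho$ by Lemma 4, so the left-hand side is at most $\log\rho+C$. Hence $\rho(t_\eta)\gtrsim\rho_0e^{q\mathcal D_0}$. For large $\mathcal D_0$, (13) applies and proves the first bound.

On these trajectories $z=\rho$, and (6) and (7) are equalities. By (12) and Lemma 4, $E\to0$. Lemma 5(b) then gives $z-\gamma\le2\kappa$ at all late times. By Lemmas 5(a) and 4,
$$-\frac{d\mathcal D}{d\rho}=\frac{z-\xi}{\rho\xi}\lesssim\frac{\|E\|^2}{\rho^2}\lesssim\mathcal D .$$
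Since $\mathcal D$ never vanishes, $\rho(t_\varepsilon)\gtrsim\log(1/\varepsilon)$ for small $\varepsilon$. Now apply (13).

**Part 2.** Lemma 4 gives $\rho(t_\varepsilon)\gtrsim\|\Lambda\|/\sqrt\varepsilon$. For small $\varepsilon$, apply (13).

**Part 3.** Take $W$ with $WW^\top$ a large multiple of $S$, and a unit vector $e\in\ker W$. Let the $j$th feature of class $k$ be $w_k/\sqrt n+\zeta_je$, where $\sum_j\zeta_j=0$ and $\zeta$ is scaled to give the prescribed $\omega_0$. This state is in (S), and it is admissible when $W$ is large enough. The solution of (3) has $\Gamma=0$, constant $F$, and $U=V$ proportional to their initial value. Thus $\omega\equiv\omega_0$, and Lemma 4 gives $\rho(t_\varepsilon)\gtrsim\omega_0/\varepsilon$. Apply (13). $\blacksquare$

### A.3 Proofs of Propositions 1 and 2

**Proposition 1.** The map $(W,H)\mapsto(X,\Delta,F)$ is linear and onto the triples whose columns lie in $1^\perp$, $1^\perp$ and $\ker Y$. These spaces have total dimension $N+K-2$. If $d$ is at least this large, then $e\mapsto(Xe,\Delta e,Fe)$ is onto their product for almost every $(W,H)$.

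There is then a $p$-dimensional subspace on which $\Delta$ and $F$ vanish and $X$ is injective. By the Courant–Fischer theorem, $M^*=X^\top X-\Delta^\top\Delta-\frac12F^\top F$ has $p$ positive eigenvalues. After scaling by $\sigma$, the alignment matrix is $\sigma^2M^*+O(\sigma^4)$, and $\rho$ is multiplied by $\sigma^2$. This proves Part 2.

In Part 1, $F=0$, so only $2p$ dimensions are needed and $M=M^*$ at every scale. $\blacksquare$

**Proposition 2.** We use Tikhonov's theorem [18] in the following form. Consider a smooth system $\dot u=f_1(u,b,\mu)$, $\mu\dot b=f_2(u,b,\mu)$. Suppose that $f_2(u,\cdot,0)$ has a smooth root $b^*(u)$ at which all eigenvalues of $\partial_bf_2$ have negative real part, and that $b(0)=b^*(u(0))$. As $\mu\to0^+$, the solution converges uniformly to that of the reduced system with $\mu=0$ and $b=b^*(u)$, on each compact interval where the latter exists.

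Write the appended coordinates at time $t$ as $b_k/\alpha$ and $\alpha+\zeta_i/\alpha$, and put $\mu=\alpha^{-2}$. The logits are $WH+b1^\top+\mu b\zeta^\top$. In the time variable of (1), the bias-free flow consists of (1) together with
$$\dot\zeta=G^\top b,\qquad\mu\dot b=G(1+\mu\zeta),\qquad\zeta(0)=0,\quad b(0)=b^0.$$
The vector $b$ stays in $1^\perp$. At $\mu=0$, the fast vector field is $G1=-\nabla_b\mathcal L$. Its root is the fitted bias, and its Jacobian is negative definite on $1^\perp$.

Hence $(W,H,\zeta,b)$ converges uniformly, and so do $G$, $\dot W$ and $\dot H$. Along the limiting trajectory $\mathcal D>0$, so $\dot{\mathcal D}<0$ on $[0,t_*]$ by Theorem 1. The function $\mathcal D$ is smooth on the open set of admissible states, so this inequality also holds for large $\alpha$. $\blacksquare$
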